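\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CIC}{\mathrm{CIC}}
\newcommand{\dHSIC}{d\mathrm{HSIC}}
\newcommand{\mdHSIC}{md\mathrm{HSIC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Faithful Kernel Interaction Measure of Minimal Order\\ and Its Martingale Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interaction measure for $d$ random variables should vanish exactly when they split into two independent groups. The measures of Lancaster and Streitberg, which underlie kernel interaction tests and the recent martingale statistic $\mdHSIC$, can vanish even when all the variables are equal. We construct a measure that vanishes if and only if the joint law factorises. It is the expectation of a function of $d$ observations, and we prove that no smaller number suffices. More generally, splitting into at least $\ell$ independent groups can be characterised with $d-\ell+2$ observations and no fewer. The construction replaces the centring of each kernel by a Fourier projection under cyclic rotation of a batch of observations. For every $\ell$ it gives a permutation-free martingale test that costs $O(dn^2)$, needs no sample split, has size exactly $\alpha$ at every null law, and is consistent against every alternative. We also determine how many observations such tests require. A strictly unbiased test exists if and only if $n\geq2(d-\ell+2)$. A non-trivial test whose rejection probability is constant over all factorising laws exists if and only if $d$ is at most the Noether number of the symmetric group $\mathfrak S_n$, a condition first met when $n$ is polylogarithmic in $d$.
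\end{abstract}

\section{Introduction}
\label{sec:intro}

The Streitberg interaction \citep{streitberg1990} of random variables $X^1,\ldots,X^d$ with joint law $P$ is the signed measure
\begin{equation}
\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\,\bigotimes_{B\in\pi}P_B,
\label{eq:streitberg}
\end{equation}
where $\pi$ runs over the partitions of $[d]:=\{1,\ldots,d\}$ and $P_B$ is the law of $X^B:=(X^j)_{j\in B}$. It is zero whenever $P$ \emph{factorises}, that is, whenever $P=P_S\otimes P_{S^c}$ for some non-empty $S\subsetneq[d]$. For $d=2$ its embedding in a reproducing kernel Hilbert space (RKHS) gives the Hilbert--Schmidt Independence Criterion, HSIC \citep{gretton2008}. For $d\geq3$ it has two known defects \citep{sejdinovic2013,liu2023}. It can vanish when $P$ does not factorise, and its number of terms grows faster than exponentially in $d$.

\citet{laumann2026} recently gave a $d$-variable test that costs only $O(dn^2)$ for $n$ observations. Their statistic $\mdHSIC$ is a studentised lower-triangular sum, in the manner of \citet{chatterjee2025}, of the product kernel
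\begin{equation}
\prod_{j=1}^d\bar k_j(x^j,x'^j),
\label{eq:lancaster}
\end{equation}
where each $\bar k_j$ is centred on a held-out half of the sample. It is asymptotically standard normal under joint independence. However, the population mean of~\eqref{eq:lancaster} is the squared norm of the interaction of \citet{lancaster1969}, which characterises neither joint independence nor factorisation. For instance, let $X^1=X^2=X^3=U$ for a fair sign $U$. Each centred feature is $U$ times a fixed vector, so the Lancaster interaction is a multiple of $\E U^3=0$. For $d=3$ it coincides with~\eqref{eq:streitberg}, so both measures miss this dependence.

This paper shows that a different centring removes all such blind spots while keeping the product form and the cost. Let $\ell(P)$ be the largest number of mutually independent groups into which the variables split. For $2\leq m\leq d$ consider the null hypothesis
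\[
H_m:\quad \ell(P)\geq d-m+2 .
\]
Thus $H_2$ is joint independence and $H_d$ is factorisation. Specifically, we
\begin{enumerate}
\item Define the \textbf{cyclic interaction criterion} $\CIC_m$, the squared norm of the mean of a feature of $m$ observations. It is \emph{faithful}: $\CIC_m(P)=0$ if and only if $H_m$ holds, with no assumption on $P$ (Theorem~\ref{thm:faithful}). Theorem~\ref{thm:quant} gives two quantitative forms.
\item Define the \textbf{martingale CIC} test. Its null law is exactly binomial at every $P$ in $H_m$, even with median-heuristic bandwidths. It is consistent against every alternative and costs $O(dn^2)$ for every $m$ (Theorem~\ref{thm:test}).
\item Prove that the construction has \textbf{minimal order}. No family of expectations over fewer than $m$ observations characterises $H_m$, and strictly unbiased tests exist exactly when $n\geq2m$ (Theorem~\ref{thm:order}). If faithfulness is dropped, the least order of a non-trivial measure that vanishes on $H_d$ is determined by the Noether numbers of the symmetric groups (Theorem~\ref{thm:noether}).
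\end{enumerate}

The idea is clearest for $m=d$. Write $d$ observations as the rows of a square array, and let $\omega=e^{2\pi\mathrm i/d}$. Give each column a feature that is multiplied by $\omega^{-1}$ when that column is rotated by one step, and take the tensor product of the $d$ features. If $P=P_S\otimes P_{S^c}$, rotating the columns in $S$ preserves the law of the array and multiplies the product by $\omega^{-|S|}\neq1$. The mean is therefore zero, whatever $S$ is. The converse is the main point. A law that does not factorise has an irreducible moment polynomial. At a suitable complex zero of that polynomial, the expansion of the mean reduces to $d!$ terms that are equal and non-zero.

\section{Related Work}
\label{sec:related}

\citet{sejdinovic2013} embedded the three-variable Lancaster interaction in an RKHS. They noted that its vanishing does not imply factorisation, and that the sum over partitions appears unavoidable for larger $d$. \citet{liu2023} embedded~\eqref{eq:streitberg} for all $d$ and tested factorisation through $2^{d-1}-1$ permutation subtests. \citet{liu2025} removed the permutations by the sample splitting of \citet{shekhar2023}. Joint independence is characterised by $\dHSIC$ \citep{pfister2018} and by kernelised cumulants \citep{bonnier2023}. Factorisation can be tested consistently by running HSIC on every bipartition, and \citet{ryabko2017} finds the independent groups with polynomially many adaptive independence queries. Neither approach gives a single low-order functional or a statistic with the same law throughout the null. To our knowledge, the least order of a faithful measure was not known.

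We borrow several ideas. \citet{good1975} expressed cumulants through independent copies weighted by roots of unity, and his formula identifies~\eqref{eq:streitberg} as one component of our measure (Remark~\ref{rem:good}). Reading factorisation as a symmetry of several copies underlies the quantum product test \citep{harrow2013} and the hidden cut algorithm of \citet{bouland2024}, which use swaps within pairs of copies. The lower-triangular martingale comes from \citet{chatterjee2025} and \citet{laumann2026}. Normalised predictable witnesses applied to pairs of observations appear in \citet{podkopaev2023}. The order of a functional goes back to \citet{halmos1946}, and \citet{mccormack2025} studies the existence of unbiased multinomial tests through the degrees of polynomials that define the null.

\section{Background}
\label{sec:background}

Each $X^j$ takes values in a Polish space $\mathcal X_j$ with at least two points. Call a partition $\pi$ of $[d]$ \emph{independent} if $P=\bigotimes_{B\in\pi}P_B$. The common refinement of two independent partitions is independent, so there is a finest one. It has $\ell(P)$ groups, and none of its laws $P_B$ factorises.

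Let $k_j$ be a real measurable kernel on $\mathcal X_j$ with separable RKHS $\mathcal H_j$ and feature map $\phi_j$.

\begin{assumption}[Bounded injective kernels]
\label{ass:kernel}
For each $j$, $k_j(x,x)\leq1$, and $\nu\mapsto\int\phi_j\,d\nu$ is injective on finite signed measures.
\end{assumption}

Gaussian and Laplace kernels on $\R^p$ qualify. So does $(1+\kappa)/2$ for any characteristic kernel $\kappa$ with $\kappa(x,x)\leq1$. Such kernels exist on every Polish space, by a Borel embedding into $\R$.

Injectivity passes to tensor products. Suppose that $\int u\otimes v\,d\nu=0$ for all $u,v$ in two such spaces. For fixed $v$, the measure $A\mapsto\int\mathbf 1_A\otimes v\,d\nu$ has zero embedding and so vanishes. Fixing $A$ and repeating the argument gives $\nu(A\times A')=0$ for all $A'$. Complex measures are covered by taking real and imaginary parts.

We use one elementary fact repeatedly.

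\begin{lemma}[Generic choice]
\label{lem:generic}
Let $L_1,\ldots,L_K$ be multilinear forms in bounded real functions $(b_j)_{j\in B}$, none identically zero. Then some choice of $(b_j)$ makes all of them non-zero.
\end{lemma}
\begin{proof}
Choose $(b_j^{(i)})_j$ with $L_i\neq0$, and put $b_j=\sum_it_ib_j^{(i)}$. Each $L_i$ is a non-zero polynomial in $t\in\R^K$, and hence so is their product.
\end{proof}

\section{The cyclic interaction criterion}
\label{sec:cic}

\subsection{Definition of the criterion}

Fix $2\leq m\leq d$ and let $\omega:=e^{2\pi\mathrm i/m}$. A \emph{batch} $W$ is an $m\times d$ array whose rows, indexed by $\Z_m$, are independent draws from $P$. Its $j$-th column is $W^j\in\mathcal X_j^m$. The rotation of a column $x$ is $(\tau x)_r:=x_{r+1}$.

Put $\Phi_j(x):=\bigotimes_{r\in\Z_m}\phi_j(x_r)$, viewed in the complexification of $\mathcal H_j^{\otimes m}$. For $c\in\{0,\ldots,m-1\}$ define
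\[
\psi_{j,c}(x):=\frac1m\sum_{s\in\Z_m}\omega^{-cs}\,\Phi_j(\tau^sx),
\qquad\text{so that}\qquad
\psi_{j,c}(\tau x)=\omega^c\,\psi_{j,c}(x).
\]
This is the orthogonal projection of $\Phi_j(x)$ onto an eigenspace of the unitary that rotates the tensor factors. The resulting \emph{cyclically centred kernel} is therefore
\begin{equation}
\tilde k_{j,c}(x,x'):=\langle\psi_{j,c}(x),\psi_{j,c}(x')\rangle
=\frac1m\sum_{s\in\Z_m}\omega^{-cs}\prod_{r\in\Z_m}k_j(x_{r+s},x'_r).
\label{eq:cyclic-kernel}
\end{equation}
Let $\mathcal C_m$ be the set of $c\in\{0,\ldots,m-1\}^d$ with $\sum_jc_j=m(m-1)$. Define
\begin{equation}
\xi(W):=\sum_{c\in\mathcal C_m}\bigotimes_{j=1}^d\psi_{j,c_j}(W^j),
\qquad
h(W,W'):=\mathrm{Re}\sum_{c\in\mathcal C_m}\prod_{j=1}^d\tilde k_{j,c_j}(W^j,W'^j).
\label{eq:xi}
\end{equation}
The summands of $\xi$ lie in mutually orthogonal subspaces, and $\xi(W)$ is a projection of $\bigotimes_j\Phi_j(W^j)$. Hence $\|\xi\|\leq1$ and $h(W,W')=\mathrm{Re}\langle\xi(W),\xi(W')\rangle$. For independent batches $W,W'$, the criterion is
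\[
\CIC_m(P):=\|\E\,\xi(W)\|^2=\E\,h(W,W').
\]
When $m=d$, the only element of $\mathcal C_m$ is $(d-1,\ldots,d-1)$. Then $h$ is the real part of a single product of $d$ centred kernels, as in~\eqref{eq:lancaster}. Nothing in this centring has to be estimated.

For a partition $\pi$, let $G_\pi\cong\Z_m^{|\pi|}$ be the group that acts on batches by rotating all columns in each $B\in\pi$ by a common amount. If $\pi$ is independent, then $G_\pi$ preserves the law of $W$.

\begin{lemma}[Exact centring]
\label{lem:centring}
If $|\pi|\geq d-m+2$, then $\sum_{\gamma\in G_\pi}\xi(\gamma W)=0$ for every array $W$ and every choice of kernels.
\end{lemma}
\begin{proof}
Fix $c\in\mathcal C_m$ and write $c(B):=\sum_{j\in B}c_j$, so that $c(B)<m|B|$. If $m$ divided $c(B)$ for every $B\in\pi$, we would have
\[
m(m-1)=\sum_{B\in\pi}c(B)\leq\sum_{B\in\pi}m(|B|-1)=m(d-|\pi|)\leq m(m-2).
\]
So $\omega^{c(B)}\neq1$ for some $B\in\pi$. Rotating the columns in $B$ multiplies the $c$-th summand of $\xi$ by this number, and so the sum of that summand over $G_\pi$ is zero.
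\end{proof}

\subsection{Characterisation of factorisation}

The converse rests on the following lemma.

\begin{lemma}[Non-vanishing on a group that does not factorise]
\label{lem:core}
Let $|B|\geq2$ and suppose that $P_B$ does not factorise. Let $(e_j)_{j\in B}$ be non-negative integers with sum $m$. Then there are bounded measurable $g_j:\mathcal X_j^m\to\C$ such that
\[
g_j\circ\tau=\omega^{-e_j}g_j\quad(j\in B),
\qquad
\E\prod_{j\in B}g_j(W^j)\neq0 .
\]
\end{lemma}
\begin{proof}
\emph{(i) An irreducible polynomial.} For each non-empty $S\subsetneq B$, the form
\begin{equation}
\Cov\Bigl(\prod_{j\in S}b_j(X^j),\ \prod_{j\in B\setminus S}b_j(X^j)\Bigr)
\label{eq:cov}
\end{equation}
is multilinear in $(b_j)$. It is not identically zero, since indicator functions would otherwise give $P_B=P_S\otimes P_{B\setminus S}$. By Lemma~\ref{lem:generic}, fix $(b_j)$ for which all these covariances are non-zero, and set
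\begin{equation}
f(z):=\E\prod_{j\in B}\bigl(1+z_jb_j(X^j)\bigr),\qquad z\in\C^B.
\label{eq:f}
\end{equation}
This polynomial has degree at most one in each variable, so the factors in any factorisation involve disjoint sets of variables. Suppose that $f$ is reducible or omits a variable. Then $f(z)=f_1(z_S)f_2(z_{B\setminus S})$ for some non-empty $S\subsetneq B$, with $f_1(0)=f_2(0)=1$. Comparing coefficients of $\prod_{j\in B}z_j$ shows that~\eqref{eq:cov} is zero, a contradiction. So $f$ is irreducible over $\C$ and involves every variable.

\emph{(ii) A zero at which no partial derivative vanishes.} Each $\partial_jf$ is a non-zero polynomial free of $z_j$, so $f$ does not divide it. As $f$ is prime, it does not divide $\prod_j\partial_jf$. By the Nullstellensatz there is $z\in\C^B$ with
\[
f(z)=0,\qquad \partial_jf(z)\neq0\quad\text{for all }j\in B.
\]

\emph{(iii) The test functions.} Put $a_j:=1+z_jb_j$ and
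\begin{equation}
g_j(x):=\sum_{R\subseteq\Z_m,\ |R|=e_j}\omega^{\sum_{r\in R}r}\prod_{r\in R}b_j(x_r)\prod_{r\notin R}a_j(x_r).
\label{eq:g}
\end{equation}
Shifting $R$ by one shows that $g_j\circ\tau=\omega^{-e_j}g_j$. Write $\partial_A:=\prod_{j\in A}\partial_j$, so that
$\partial_Af(z)=\E[\prod_{j\in A}b_j(X^j)\prod_{j\in B\setminus A}a_j(X^j)]$.
The rows of $W$ are independent, and hence
\[
\E\prod_{j\in B}g_j(W^j)=\sum_{(R_j):\,|R_j|=e_j}\omega^{\sum_j\sum_{r\in R_j}r}\prod_{r\in\Z_m}\partial_{A_r}f(z),
\qquad A_r:=\{j:r\in R_j\}.
\]
A term in which some $A_r$ is empty contains the factor $f(z)=0$. Since $\sum_r|A_r|=\sum_je_j=m$, every $A_r$ is a singleton in the remaining terms. In those terms the sets $R_j$ partition $\Z_m$, and the phase is always $\omega^{m(m-1)/2}$. Therefore
\[
\E\prod_{j\in B}g_j(W^j)=\frac{m!}{\prod_je_j!}\;\omega^{m(m-1)/2}\prod_{j\in B}\bigl(\partial_jf(z)\bigr)^{e_j}\neq0.\qedhere
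\]
\end{proof}

\begin{theorem}[Faithfulness of $\CIC_m$]
\label{thm:faithful}
Under Assumption~\ref{ass:kernel}, for every law $P$ and every $2\leq m\leq d$,
\[
\CIC_m(P)=0\iff\ell(P)\geq d-m+2 .
\]
In particular, $\CIC_2$ vanishes exactly under joint independence, and $\CIC_d$ vanishes exactly when $P$ factorises.
\end{theorem}
\begin{proof}
Under $H_m$, taking expectations in Lemma~\ref{lem:centring} gives $\E\,\xi(W)=0$.

Suppose that $H_m$ fails, and let $\pi$ be the finest independent partition. Then $\sum_{B\in\pi}(|B|-1)\geq m-1$. Choose non-empty sets $D_B\subseteq B$ with $\sum_B(|D_B|-1)=m-1$, and note that $|D_B|\leq m$.

If $|D_B|=1$, put $c_j=0$ and $g_j=1$ for all $j\in B$. If $|D_B|\geq2$, choose positive integers $(e_j)_{j\in D_B}$ with sum $m$ and put $c_j=m-e_j$ on $D_B$. Put $c_j=e_j=0$ on $B\setminus D_B$, and take $(g_j)_{j\in B}$ from Lemma~\ref{lem:core}. In both cases $c(B)=m(|D_B|-1)$, so $c\in\mathcal C_m$. Also $g_j\circ\tau=\omega^{c_j}g_j$ for all $j$.

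Consider the complex measure
\[
\nu_c:=m^{-d}\sum_{s\in\Z_m^d}\omega^{-\sum_jc_js_j}\,\mathrm{Law}\bigl(\tau^{s_1}W^1,\ldots,\tau^{s_d}W^d\bigr).
\]
The rotation rule for the $g_j$ and the independence of the groups give
\[
\int\prod_{j=1}^dg_j\,d\nu_c=\E\prod_{j=1}^dg_j(W^j)=\prod_{B\in\pi}\E\prod_{j\in B}g_j(W^j)\neq0 .
\]
So $\nu_c\neq0$. The $c$-th component of $\E\,\xi(W)$ is the embedding of $\nu_c$ under a product of $md$ injective kernels, and it is therefore non-zero.
\end{proof}

\begin{remark}[Relation to the Streitberg interaction]
\label{rem:good}
The formula of \citet{good1975} states that, for $m=d$ and independent copies $(Y_r^1,\ldots,Y_r^d)_{r\in\Z_d}$ of a bounded random vector,
$\E\prod_j\sum_r\omega^rY_r^j=d\,\mathrm{cum}(Y^1,\ldots,Y^d)$.
Take $B=[d]$, all $e_j=1$, and any small real $z$ in~\eqref{eq:g}. Apply the formula to $Y^j=(b_j/a_j)(X^j)$ under the law proportional to $\prod_ja_j\,dP$. For every $P$ this gives
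\begin{equation}
\E\prod_{j=1}^dg_j(W^j)=d\,f(z)^d\,\partial_{[d]}\log f(z).
\label{eq:good}
\end{equation}
At $z=0$ the right side is $d$ times the integral of $\prod_jb_j$ against~\eqref{eq:streitberg}. The Streitberg interaction thus evaluates~\eqref{eq:good} at one point, whereas $\CIC_d$ retains every $z$ and uses the same number of copies of $P$.
\end{remark}

\subsection{Size of the criterion away from the null}

\begin{theorem}[Quantitative faithfulness]
\label{thm:quant}
Let Assumption~\ref{ass:kernel} hold.
\begin{enumerate}
\item[(a)] Let $k_j=(1+\kappa_j)/2$ for kernels with $\kappa_j(x,x)\leq1$. Let $\rho_m(P)$ be the minimum, over partitions $\pi$ with $d-m+2$ groups, of the squared RKHS distance between $P$ and $\bigotimes_{B\in\pi}P_B$ for the kernel $\prod_j\kappa_j$. This distance is the $\dHSIC$ of the groups. There are $C,p>0$, depending only on $d$, such that $\rho_m(P)^p\leq C\,\CIC_m(P)$ for all spaces, kernels and laws.
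\item[(b)] Let $P_0=P_S\otimes P_{S^c}$ with $\ell(P_0)=2$. Let $dP_t=(1+tv)\,dP_0$, where $v$ is bounded, has mean zero, and is not almost surely of the form $v_1(x^S)+v_2(x^{S^c})$. Then $\CIC_d(P_t)/t^2$ has a positive limit as $t\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For (a), replace each variable by a random sign. This does not increase $\CIC_m$, and it reduces the claim to a {\L}ojasiewicz inequality on a fixed simplex. For (b), differentiate~\eqref{eq:good} in $t$ and inspect the poles along the two irreducible factors of $f$. Appendix~\ref{app:quant} gives the full proof.
\end{proof}

\section{The martingale CIC}
\label{sec:test}

\subsection{Definition of the statistic}

Cut $n\geq2m$ independent observations into $N:=\lfloor n/m\rfloor$ batches $W_1,\ldots,W_N$, and write $h_{il}:=h(W_i,W_l)$. For $2\leq i\leq N$ put
\begin{equation}
u_i:=\frac{\sum_{l<i}h_{il}}{\sigma\,\bigl(\sum_{l,l'<i}h_{ll'}\bigr)^{1/2}},
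\qquad \sigma^2:=\max_{l\leq N}h_{ll},
\label{eq:u}
\end{equation}
with $0/0:=0$. By Cauchy--Schwarz, $|u_i|\leq1$. Draw independent $V_i$ uniformly from $[-1,1]$. Set $\varepsilon_i:=1$ if $V_i\leq u_i$, and $\varepsilon_i:=-1$ otherwise. The statistic is
\[
T_n:=\sum_{i=2}^N\varepsilon_i .
\]
We also consider a non-randomised version, with the weights used for $\mdHSIC$:
\[
\eta_n:=\frac{\sum_{i=2}^Ny_i}{\bigl(\sum_{i=2}^Ny_i^2\bigr)^{1/2}},
\qquad y_i:=\frac1i\sum_{l<i}h_{il}.
\]

\subsection{Null distribution and consistency}

\begin{theorem}[Null distribution and power]
\label{thm:test}
Let Assumption~\ref{ass:kernel} hold.
\begin{enumerate}
\item[(a)] Under $H_m$, the variables $\varepsilon_2,\ldots,\varepsilon_N$ are independent fair signs, so Algorithm~\ref{alg} rejects with probability exactly $\alpha$. This remains true if each $k_j$ is chosen as a symmetric function of the $n$ observed values of $X^j$, as with the median heuristic.
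\item[(b)] For fixed kernels and $\delta\in(0,1)$, Algorithm~\ref{alg} has power at least $1-\delta$ whenever
\[
\sqrt{(N-1)\,\CIC_m(P)}\;\geq\;\sqrt{2\log(1/\alpha)}+11\sqrt{\log(3/\delta)} .
\]
In particular, it is consistent against every $P$ outside $H_m$.
\item[(c)] For fixed kernels and a fixed $P$ in $H_m$ with $\E h_{12}^2>0$, we have $\eta_n\xrightarrow{d}\mathcal N(0,1)$. For every $P$ outside $H_m$, $\eta_n\to\infty$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Acting with $G_\pi$ on one batch preserves the law of the data, the kernels and $\sigma$. By Lemma~\ref{lem:centring}, the $u_i$ and $y_i$ are therefore exact martingale differences. A sign with conditional mean zero is a fair coin, which gives (a). Parts (b) and (c) follow from Theorem~\ref{thm:faithful}, concentration, and the martingale central limit theorem. Appendix~\ref{app:test} gives the full proof.
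\end{proof}

For the kernels of Theorem~\ref{thm:quant}(a), the power is thus uniform over laws with $\rho_m(P)\geq\rho>0$, whatever the ambient dimensions. Along the paths of Theorem~\ref{thm:quant}(b), the test of factorisation reaches any prescribed power at $t=C'n^{-1/2}$ for a suitable constant $C'$. A test that is told $S$ cannot improve this rate, because the Kullback--Leibler divergence of $P_t$ from $P_0$ is $O(t^2)$.

\subsection{Algorithm and complexity}

\begin{algorithm}[h]
\caption{Permutation-free test of $H_m$ (martingale CIC)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sample of size $n\geq2m$, level $\alpha\in(0,1)$, kernels $k_1,\ldots,k_d$.
\STATE Form the batches $W_1,\ldots,W_N$.
\FOR{$1\leq l\leq i\leq N$}
\STATE Compute $\tilde k_{j,c}(W_i^j,W_l^j)$ for all $j$ and $c$ from~\eqref{eq:cyclic-kernel}.
\STATE $h_{il},h_{li}\leftarrow$ real part of the coefficient of $\zeta^{m(m-1)}$ in $\prod_{j=1}^d\sum_{c=0}^{m-1}\tilde k_{j,c}(W_i^j,W_l^j)\,\zeta^c$.
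\ENDFOR
\STATE Compute the $u_i$ from~\eqref{eq:u}, the signs $\varepsilon_i$, and their sum $T_n$.
\STATE Reject if $\Pr(T'>T_n)+U\Pr(T'=T_n)\leq\alpha$. Here the probabilities are over a sum $T'$ of $N-1$ fair signs, and $U$ is an independent uniform variable on $[0,1]$.
\end{algorithmic}
\end{algorithm}

Line 3 costs $O(dm^2)$ kernel evaluations and arithmetic operations. For $m=d$, line 4 is a product of $d$ numbers. For general $m$, multiply the polynomials along a balanced binary tree by the fast Fourier transform, discarding degrees above $m(m-1)$. Each of the first $\lceil\log_2m\rceil$ levels costs $O(dm\log m)$, and so do the remaining $O(d/m)$ multiplications together. Line 4 therefore also costs $O(dm^2)$. Line 6 costs $O(N^2)$ with running sums. The total is $O(N^2dm^2)=O(dn^2)$, the same order as for $\mdHSIC$.

\section{The least order of an interaction measure}
\label{sec:order}

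A \emph{functional of order $q$} is a map $\theta(P)=\int F\,dP^{\otimes q}$ with $F$ real, bounded and measurable. These are the quantities that have a bounded unbiased estimator based on $q$ observations. The rejection probability of a randomised test on $q$ observations is an example.

\subsection{Faithful measures and unbiased tests}

A family of functionals is \emph{faithful} for $H_m$ if its common zero set is $H_m$. A test is \emph{strictly unbiased} if it rejects with probability at most $\alpha$ under the null and with probability greater than $\alpha$ at every alternative.

\begin{theorem}[Minimal order]
\label{thm:order}
Let $2\leq m\leq d$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] A faithful family for $H_m$ of order $q$ exists if and only if $q\geq m$.
\item[(b)] A strictly unbiased test of $H_m$ on $n$ observations exists if and only if $n\geq2m$.
\end{enumerate}
\end{theorem}
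\begin{proof}
\emph{(i) Existence.} By Theorem~\ref{thm:faithful}, the real coordinates of $\E\,\xi(W)$ form a faithful family of order $m$. The test that rejects with probability $\alpha+\min(\alpha,1-\alpha)\,h(W_1,W_2)$ uses $2m$ observations. Its power is $\alpha+\min(\alpha,1-\alpha)\,\CIC_m(P)$, so it is strictly unbiased.

\emph{(ii) Necessity.} Label two points of each space by $\pm1$. For $a\in\R^m$ with $\sum_j|a_j|<1$, define
\begin{equation}
P_a(x):=2^{-d}\Bigl(1+\sum_{j=1}^ma_jx^j\Bigr),\qquad x\in\{\pm1\}^d .
\label{eq:hard}
\end{equation}
A variable with $j>m$, or with $a_j=0$, is independent of all the others. For distinct $i,j\leq m$ we have $\Cov(X^i,X^j)=-a_ia_j$. Hence $P_a$ satisfies $H_m$ if and only if $a_1\cdots a_m=0$.

If $\theta$ has order $q$, then $\theta(P_a)$ is a polynomial in $a$ of degree at most $q$. If $\theta$ vanishes on $H_m$, this polynomial is divisible by $a_1\cdots a_m$. For $q<m$ it must be zero, which proves (a).

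For a strictly unbiased test, let $p(a)$ be the rejection probability at $P_a$ minus $\alpha$. This polynomial has degree at most $n$. It is positive off the coordinate hyperplanes and non-positive on them. By continuity it is zero on them, and each of their points in the domain is a local minimum. So both $p$ and $\partial_jp$ vanish on $\{a_j=0\}$. Thus $(a_1\cdots a_m)^2$ divides $p\neq0$, and $n\geq2m$.
\end{proof}

The last argument also shows that $\CIC_m$, which has order $2m$, has the least order among non-negative functionals with zero set $H_m$.

\subsection{Non-trivial measures and the Noether number}

We now ask only for the property that~\eqref{eq:streitberg} has. Call a functional an \emph{interaction functional} if it vanishes on every factorising law but not on every law. Rescaling $F$ and adding $\alpha$ turns it into a test whose rejection probability equals $\alpha$ throughout $H_d$ and is not constant. Conversely, every such test gives an interaction functional. Formula~\eqref{eq:streitberg} has order $d$, but the least possible order is much smaller.

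The \emph{Noether number} $\beta(G)$ of a finite group $G$ is the least $D$ such that, for every finite-dimensional complex representation of $G$, the invariant polynomials are generated by those of degree at most $D$.

\begin{theorem}[Existence of interaction functionals]
\label{thm:noether}
Suppose that every $\mathcal X_j$ has at least $q$ points. An interaction functional of order $q$ exists if and only if $d\leq\beta(\mathfrak S_q)$. For infinite spaces, the least such order $q_d$ satisfies
\[
(1+o(1))\,\frac{\log d}{\log\log d}\;\leq\;q_d\;\leq\;\Bigl(\frac12+o(1)\Bigr)\frac{(\log d)^2}{\log\log d}
\qquad(d\to\infty).
\]
\end{theorem}
\begin{proof}[Proof sketch]
Regard $P^{\otimes q}$ as a tensor with one factor for each column. These tensors span the invariants of $\mathfrak S_q$. Those that come from factorising laws span the products of two invariants of lower degree. An interaction functional exists exactly when the two spans differ. Appendix~\ref{app:noether} gives the full proof.
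\end{proof}

The values $\beta(\mathfrak S_2)=2$, $\beta(\mathfrak S_3)=4$ and $\beta(\mathfrak S_4)=9$ are known \citep{schmid1991,cziszter2018}. Four observations therefore admit a non-trivial, exactly calibrated test of factorisation for nine variables, but not for ten. By Theorem~\ref{thm:order}, any interaction functional of order below $d$ must miss some alternatives.

\section{Discussion}
\label{sec:discussion}

Cyclic centring gives a faithful measure for every hypothesis $H_m$, from joint independence to factorisation, with the least possible number of copies of $P$. One martingale statistic then handles the whole composite null exactly, at cost $O(dn^2)$.

The results are theoretical and we report no experiments. Level and cost are controlled for every $d$, but power depends on the size of $\CIC_m(P)$. As with other product-kernel statistics, this can decay quickly with $d$, and we do not claim a sample size polynomial in $d$. We have not determined the best exponent in Theorem~\ref{thm:quant}(a). The family~\eqref{eq:hard}, with $a_1$ fixed and $a_2=\cdots=a_m\to0$, shows that it is at least $m-1$. Closing the gap between the bounds on $q_d$ amounts to determining the growth of $\beta(\mathfrak S_q)$.

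\appendix

\section{Proof of quantitative faithfulness}
\label{app:quant}

Steps 1--3 prove Theorem~\ref{thm:quant}(a), and Steps 4--5 prove part (b).

\paragraph{Step 1: One direction for each variable.}
Assume $\rho:=\rho_m(P)>0$. Let $\chi_j$ be the feature map of $\kappa_j$. For each partition $\pi$ with $d-m+2$ groups, let $\Delta_\pi$ be the embedding of $P-\bigotimes_{B\in\pi}P_B$ under $\bigotimes_j\chi_j$. Then $\|\Delta_\pi\|^2\geq\rho$, and $\|\Delta_\pi\|^2$ is a difference of two averages of $\langle\Delta_\pi,\bigotimes_j\chi_j(x^j)\rangle$. So this inner product has modulus at least $\rho/3$ at some point $x_\pi$.

For a probability vector $t=(t_\pi)$, put
\[
w_j(t):=\sum_\pi t_\pi\chi_j(x_\pi^j),\qquad
p_\pi(t):=\Bigl\langle\Delta_\pi,\bigotimes_jw_j(t)\Bigr\rangle .
\]
Each $p_\pi$ is a homogeneous polynomial of degree $d$ whose supremum norm on the simplex is at least $\rho/3$. On tuples of such polynomials normalised to norm one, the norm of the product is continuous and positive. By compactness it is at least some $c_0>0$ depending only on $d$. Every normalised factor is bounded by one, so some $t$ satisfies $|p_\pi(t)|\geq c_0\rho/3$ for all $\pi$. Fix this $t$, and note that $\|w_j\|\leq1$.

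\paragraph{Step 2: Reduction to signs.}
Given $X$, draw independent signs $Y^j$ with means $\langle\chi_j(X^j),w_j\rangle$. Let $Q$ be the law of $(Y^1,\ldots,Y^d)$. By Step 1,
\[
D(Q):=\min_\pi\Bigl|\E\prod_{j}Y^j-\prod_{B\in\pi}\E\prod_{j\in B}Y^j\Bigr|\geq c_0\rho/3 .
\]
Let $\CIC^0_m$ be the criterion on $\{\pm1\}^d$ with the feature map $(1,y)/\sqrt2$ in each coordinate. We may take $\phi_j=(1,\chi_j)/\sqrt2$. The maps $L_j(s,u):=(s,\langle u,w_j\rangle)$ are contractions, and $\bigotimes_jL_j$ sends the mean embedding $\mu_P$ of $P$ to that of $Q$. Since the rows are independent, $\E\,\xi(W)$ is the projection in~\eqref{eq:xi} applied to $\mu_P^{\otimes m}$. Each $L_j^{\otimes m}$ commutes with rotation. Hence $\CIC^0_m(Q)\leq\CIC_m(P)$.

\paragraph{Step 3: The {\L}ojasiewicz inequality.}
If $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^p\leq C|F_1|$ for some $C,p>0$ \citep[Corollary 2.6.7]{bcr1998}. By Theorem~\ref{thm:faithful}, this applies to $F_1=\CIC_m^0$ and $F_2=D$ on the simplex of laws on $\{\pm1\}^d$. Steps 1 and 2 now give (a).

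\paragraph{Step 4: The derivative along the path.}
Write $b_S:=\prod_{j\in S}b_j(X^j)$, and let $\E_0$ denote expectation under $P_0$. Since $v$ is not additive, the multilinear form
\[
J:=\E_0\bigl[(b_S-\E_0b_S)(b_{S^c}-\E_0b_{S^c})\,v\bigr]
\]
is not identically zero. By Lemma~\ref{lem:generic}, choose $(b_j)$ so that $J$ and all the covariances~\eqref{eq:cov} within $S$ and within $S^c$ are non-zero. The polynomial~\eqref{eq:f} of $P_t$, with $B=[d]$, is
\[
f_1(z_S)f_2(z_{S^c})+t\dot f(z),\qquad \dot f(z):=\E_0\Bigl[v\prod_j\bigl(1+z_jb_j(X^j)\bigr)\Bigr],
\]
where $f_1,f_2$ are the polynomials of $P_S,P_{S^c}$. Because $\partial_{[d]}\log(f_1f_2)=0$, the derivative of~\eqref{eq:good} at $t=0$ equals
\begin{equation}
d\,(f_1f_2)^d\;\partial_S\partial_{S^c}\frac{\dot f}{f_1f_2}.
\label{eq:derivative}
\end{equation}

\paragraph{Step 5: The derivative is not zero.}
Consider the linear map $u\mapsto\partial_S(u/f_1)$ on polynomials in $z_S$ of degree at most one in each variable. We claim that its kernel is $\C f_1$. This is immediate if $|S|=1$. Otherwise $f_1$ is prime and divides no $\partial_jf_1$, by the proof of Lemma~\ref{lem:core}, and
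\[
f_1^{|S|+1}\,\partial_S(u/f_1)\equiv(-1)^{|S|}\,|S|!\;u\prod_{j\in S}\partial_jf_1\pmod{f_1}.
\]
So any $u$ in the kernel is divisible by $f_1$, and the degree constraint gives $u\in\C f_1$. The same holds for $S^c$.

If~\eqref{eq:derivative} vanished identically, then $\dot f$ would lie in the kernel of the tensor product of these two maps. It would then have the form $f_1u_2+u_1f_2$. Apply the tensor product of the two functionals
\[
u\mapsto\Bigl(\text{coefficient of }\prod_{j\in A}z_j\text{ in }u\Bigr)-(\E_0b_A)\,u(0),\qquad A\in\{S,S^c\}.
\]
It annihilates $f_1u_2+u_1f_2$ but sends $\dot f$ to $J\neq0$, a contradiction.

Thus~\eqref{eq:derivative} is non-zero at some small real $z$. The measure $\nu_c$ with $c=(d-1,\ldots,d-1)$ is a polynomial in $t$. Its constant term is zero, and we have just shown that its linear term is not. By injectivity the same is true of $\E\,\xi(W)$, which proves (b). \qed

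\section{Proof of the null distribution and power}
\label{app:test}

\paragraph{Step 1: The exact null law.}
Let $\pi$ be an independent partition with at least $d-m+2$ groups. Let $\mathcal G_{i-1}$ be generated by the chosen kernels, $\sigma$, the batches $W_1,\ldots,W_{i-1}$, and $V_2,\ldots,V_{i-1}$. Replacing $W_i$ by $\gamma W_i$, for $\gamma\in G_\pi$, preserves the joint law of the data. It leaves the kernels unchanged, since it only reorders the values of each variable. It leaves $\sigma$ unchanged, since it multiplies each orthogonal summand of $\xi(W_i)$ by a phase. So for $l<i$, Lemma~\ref{lem:centring} gives
\[
\E[h_{il}\mid\mathcal G_{i-1}]
=\E\Bigl[\frac1{|G_\pi|}\sum_{\gamma\in G_\pi}h(\gamma W_i,W_l)\Bigm|\mathcal G_{i-1}\Bigr]=0 .
\]
The denominator in~\eqref{eq:u} is $\mathcal G_{i-1}$-measurable. Hence $\E[\varepsilon_i\mid\mathcal G_{i-1}]=\E[u_i\mid\mathcal G_{i-1}]=0$. The earlier signs are also $\mathcal G_{i-1}$-measurable, and Theorem~\ref{thm:test}(a) follows.

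\paragraph{Step 2: The drift under an alternative.}
From now on the kernels are fixed, and we use the real inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Put $M:=N-1$, $\xi_i:=\xi(W_i)$, $\mu:=\E\xi_1$ and $S_i:=\xi_1+\cdots+\xi_i$. Let $w_i:=S_{i-1}/\|S_{i-1}\|$, with $w_i:=0$ if $S_{i-1}=0$. Then $\sigma u_i=\langle\xi_i,w_i\rangle$. The triangle inequality gives $\langle\mu,w_i\rangle\geq\|\mu\|-2\|S_{i-1}/(i-1)-\mu\|$. Therefore
\[
\sum_{i=2}^N\langle\mu,w_i\rangle\geq M\|\mu\|-2R,\qquad R:=\sum_{i=1}^M\|S_i/i-\mu\| .
\]
We have $\E R\leq\sum_{i\leq M}i^{-1/2}\leq2\sqrt M$. Changing $\xi_l$ changes $R$ by at most $2\sum_{i=l}^M1/i$. The squares of these bounds sum to $4\sum_{i,i'\leq M}1/\max(i,i')\leq8M$.

\paragraph{Step 3: Concentration.}
Let $L:=\log(3/\delta)>1$. Each of the following fails with probability at most $\delta/3$:
\[
R\leq2\sqrt M+2\sqrt{ML},\qquad
\sum_i\langle\xi_i-\mu,w_i\rangle\geq-\sqrt{2ML},\qquad
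T_n\geq\sum_iu_i-\sqrt{2ML}.
\]
The first is McDiarmid's inequality. The second is the Azuma--Hoeffding inequality, since $\langle\xi_i,w_i\rangle\in[-1,1]$. The third is Hoeffding's inequality given the data.

Suppose that all three hold, together with the hypothesis of (b). Then $\sum_i\langle\xi_i,w_i\rangle>0$, and $\sigma\leq1$ gives $\sum_iu_i\geq\sum_i\langle\xi_i,w_i\rangle$. Hence
\[
T_n\geq M\|\mu\|-4\sqrt M-(4+2\sqrt2)\sqrt{ML}>\sqrt{2M\log(1/\alpha)} .
\]
So $\Pr(T'\geq T_n)\leq e^{-T_n^2/(2M)}<\alpha$, and the test rejects. By Theorem~\ref{thm:faithful}, $\mu\neq0$ at every alternative. This proves (b).

\paragraph{Step 4: The studentised statistic.}
Under $H_m$ we have $\mu=0$, and the $y_i=\langle\xi_i,S_{i-1}\rangle/i$ are martingale differences for the natural filtration of the batches. Let $\Sigma$ be the covariance operator of $\xi_1$. Put $s:=\tr\Sigma^2=\E h_{12}^2>0$ and $Q_i:=\langle S_i,\Sigma S_i\rangle$. The conditional variances of the $y_i$ sum to $A_N:=\sum_{i=2}^NQ_{i-1}/i^2$, and $\E A_N\sim s\log N$.

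The process $Q_i-is$ is a martingale, and $\E\|S_i\|^4\leq3i^2$. Thus $\Cov(Q_i,Q_l)=\Var Q_i\leq3i^2$ for $i\leq l$, and
\[
\Var A_N\leq6\sum_{i\leq l\leq N}l^{-2}=O(\log N),\qquad
\sum_{i=2}^N\E y_i^4\leq3\sum_{i\geq2}i^{-2}=O(1).
\]
The first bound gives $A_N/(s\log N)\to1$ in probability. The second gives the Lindeberg condition, and it shows that $\sum_iy_i^2-A_N$ is bounded in $L^2$. The martingale central limit theorem \citep[Corollary 3.1]{hall1980} and Slutsky's theorem yield $\eta_n\xrightarrow{d}\mathcal N(0,1)$.

Outside $H_m$, the strong law gives $y_i-\langle\xi_i,\mu\rangle\to0$ almost surely. So $N^{-1}\sum_iy_i\to\|\mu\|^2>0$. Since $\sum_iy_i^2\leq N$, we get $\eta_n\to\infty$. This proves (c). \qed

\section{Proof of the Noether number criterion}
\label{app:noether}

Let $G=\mathfrak S_q$. For finite-dimensional complex representations $U_1,\ldots,U_d$, write $U_S:=\bigotimes_{j\in S}U_j$, and let $U_S^G$ be its invariant subspace. Call a tensor in $U_{[d]}^G$ \emph{decomposable} if it lies in $\sum_{\emptyset\neq S\subsetneq[d]}U_S^G\otimes U_{S^c}^G$.

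\paragraph{Step 1: Indecomposable tensors exist for some $U_1,\ldots,U_d$ exactly when $d\leq\beta(G)$.}
An invariant tensor is a multilinear invariant polynomial of degree $d$ on $\bigoplus_jU_j^*$. If $d>\beta(G)$, it is a sum of products of two invariants of positive degree. Taking the part of multidegree $(1,\ldots,1)$ shows that the tensor is decomposable.

Conversely, some representation has a homogeneous invariant of degree $\beta(G)$ that is not such a sum. Its polarisation is an invariant tensor with $\beta(G)$ factors. It is indecomposable, since restricting a decomposition to the diagonal would decompose the polynomial. For $d\leq\beta(G)$, merge the last $\beta(G)-d+1$ factors into one. This only removes bipartitions, so the tensor remains indecomposable.

\paragraph{Step 2: The span of the factorising laws.}
Take finite sets $A_j$, and let $U_j:=(\C^{A_j})^{\otimes q}$, with $G$ permuting the $q$ factors. Then $U_S^G$ is the space of symmetric $q$-tensors over $\C^{\prod_{j\in S}A_j}$. It is spanned by the tensors $Q^{\otimes q}$ with $Q$ a probability vector, because a homogeneous polynomial that vanishes on the simplex is zero. So the tensors $P^{\otimes q}$, for laws $P$ on $\prod_jA_j$, span $U_{[d]}^G$. Those with $P$ factorising span exactly the decomposable tensors.

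\paragraph{Step 3: Non-existence.}
Let $d>\beta(G)$, and let $\theta(P)=\int F\,dP^{\otimes q}$ vanish on all factorising laws. We may take $F$ symmetric. By Steps 1 and 2, $\theta$ vanishes on every finitely supported law. The coefficient of $t_1\cdots t_q$ in the homogeneous polynomial $\theta(\sum_it_i\delta_{x_i})$ is $q!\,F(x_1,\ldots,x_q)$. Hence $F=0$.

\paragraph{Step 4: Existence.}
Let $d\leq\beta(G)$. Split the representations from Step 1 into irreducibles. Some tensor product of $d$ irreducible representations must then contain an indecomposable invariant. Take $|A_j|=q$. Then $(\C^{A_j})^{\otimes q}$ contains the regular representation, and so it contains every irreducible representation as a direct summand. Equivariant projections in the $d$ factors preserve decomposability, so the two spans in Step 2 differ.

Choose a linear functional that vanishes on the smaller span but not on the larger one. Its real or imaginary part is an interaction functional on $\prod_jA_j$. Compose it with measurable surjections $\mathcal X_j\to A_j$. These maps send factorising laws to factorising laws, and every law on $\prod_jA_j$ is an image. The result is an interaction functional on $\prod_j\mathcal X_j$.

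\paragraph{Step 5: Growth of the least order.}
We have $\beta(G)\leq|G|=q!$ \citep{noether1916}, which gives the lower bound on $q_d$. The Noether number of a group is at least that of any subgroup, and that of a cyclic group equals its order \citep{schmid1991}. The largest order of an element of $\mathfrak S_q$ is $\exp\bigl((1+o(1))\sqrt{q\log q}\bigr)$ \citep{landau1903}. This reaches $d$ at $q=(\tfrac12+o(1))(\log d)^2/\log\log d$, which gives the upper bound. \qed

\end{document}
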